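\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{case}{Case}

\newcommand{\G}{\mathbf{G}}
\newcommand{\SUP}{\mathbf{SUP}}
\newcommand{\LOC}{\mathbf{LOC}}
\newcommand{\CH}{\mathbf{CH}}
\newcommand{\TEST}{\mathbf{TEST}}
\newcommand{\MON}{\mathbf{MON}}
\newcommand{\SEND}{\mathbf{SEND}}
\newcommand{\Sync}{\mathit{Sync}}
\newcommand{\NN}{\mathbb{N}}

\begin{document}

\title{Delay-Robustness of Distributed Supervisors over Single-Event Channels of Arbitrary Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
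Zhang, Cai, Gan and Wonham gave a test for delay-robustness of a distributed supervisor in which each channel carries one event to one agent and holds one message. This paper allows each such channel any capacity, finite or infinite. We show that delay-robustness remains decidable, and that the set of all robust capacity vectors is computable. For nonmarking supervisors this set is a product, with one factor per receiving agent. For these supervisors we obtain a finite-capacity test that is exponential only in the number of channels entering one agent; if that number is at most two, all factors are computable in time polynomial in the sizes of the monolithic supervisor and the local models. We also determine exactly which sets of capacity vectors occur. Finally, the problem is PSPACE-complete for finite capacities and Ackermann-complete in general, already for two agents, and the base of the exponential in our test is optimal under the strong exponential time hypothesis. A transfer line serves as illustration.
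\end{abstract}

\section{Introduction}

A supervisor for a multi-agent discrete-event system (DES) is often implemented as a family of local controllers that report events to one another. Supervisor localization \cite{CW10} produces such a family and guarantees that it behaves like the monolithic supervisor, provided that reports arrive at once. In a real network reports wait in buffers. The designer must therefore know which reports may be late, and how many may be outstanding together.

The first question was posed by Zhang, Cai, Gan and Wonham \cite{ZCGW}, whose work is the closest to ours. They give each delayed event a channel of capacity one to each receiver, and call the supervisor \emph{delay-robust} if the channels leave its logical behavior unchanged. Their Theorem~1 decides this property by composing all controllers with the channels and comparing a quotient of the result with the supervisor. Their Theorem~2 states that robustness survives the removal of a channel. They leave for future work the cost of the composition when channels are numerous, other channel models, and the influence of the interconnection structure. In \cite{ZCGWtimed} the same authors treat timed DES and compute a maximal tolerable delay in clock ticks. Moormann et al.\ \cite{Moormann} propose another robustness check, and insert mutex locks where it fails. Our setting is untimed, and the quantity we vary is the capacity of each channel.

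Delay has also been studied in decentralized control and in verification. Tripakis \cite{Tripakis} proves that the existence of controllers is undecidable under unbounded delay; here the controllers are given. Shu and Lin \cite{ShuLin} consider local supervisors that each observe the plant through their own channel with bounded delay. Finkel and Lozes \cite{FL} show that synchronizability, a relative of delay-robustness, is undecidable for peer-to-peer FIFO queues. Akroun and Sala\"un \cite{AS} ask whether the behavior of automata with FIFO or bag buffers stabilizes as the buffer bound grows. Bouajjani et al.\ \cite{BEJQ} detect a failure of bounded asynchrony by simulating a minimal violation synchronously; we too argue from a first violation. The representation of unordered channels by Petri net places, which we use for infinite capacities, is standard (see e.g.\ \cite{CHS}).

In this paper each channel has a capacity in $\{0,1,2,\dots,\infty\}$, where $0$ means instantaneous communication. The test of \cite{ZCGW} handles one capacity vector with entries $0$ and $1$. We improve on it in three ways.

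First, we characterize robustness for every capacity vector by one reachability test per agent, together with a condition on marking (Theorem~\ref{thm:local}). The marking condition is automatic for nonmarking supervisors. For these, channels into different agents never interact, and the global composition is not needed.

Second, for marking and nonmarking supervisors alike, we compute the set of \emph{all} robust capacity vectors (Theorem~\ref{thm:region}). We also decide whether some robust choice of finite positive capacities blocks no uncontrollable event, and if so find the least one.

Third, we show how far these results can be pushed. The sets of robust vectors obey no laws beyond those we prove (Theorem~\ref{thm:shape}), and our upper bounds on complexity have matching lower bounds (Theorem~\ref{thm:hard}). In particular, the test of \cite{ZCGW} is polynomial in the size of the composition, but no test is polynomial in the size of the given models unless $\mathrm{P}=\mathrm{PSPACE}$.

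Sect.~\ref{sec:prelim} fixes notation, Sect.~\ref{sec:main} presents the results, Sect.~\ref{sec:ex} applies them to a transfer line, and Sect.~\ref{sec:concl} concludes. Auxiliary proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

A DES $\mathbf{A}$ is a deterministic automaton with a partial transition function, closed behavior $L(\mathbf{A})$ and marked behavior $L_m(\mathbf{A})$. We write $\delta(y,\sigma)!$ when a transition is defined, and $\Sync$ for synchronous product. Let $\NN=\{0,1,\dots\}$ and $\NN_\infty=\NN\cup\{\infty\}$. Vectors are ordered componentwise, and $\kappa\wedge h$ is the vector with entries $\min(\kappa(c),h)$.

A \emph{vector addition system with states} (VASS) with $k$ counters has a finite state set $Z$, states $z_0,z_f\in Z$, and transitions labeled by vectors in $\{-1,0,1\}^k$. A \emph{run} starts at $z_0$ with all counters zero, adds the label of each transition taken, and keeps the counters nonnegative. It is \emph{successful} if it ends at $z_f$ with all counters zero, and \emph{$\kappa$-bounded} if each counter $c$ stays at most $\kappa(c)$. A VASS is \emph{simple} if $z_0\ne z_f$ and every transition changes exactly one counter. We use three known results.
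\begin{itemize}
\item[(V1)] Existence of a successful run is decidable \cite{Mayr}. It is decidable in Ackermannian time \cite{LS} and is Ackermann-hard \cite{CO,Leroux}, hence not primitive recursive.
\item[(V2)] If a VASS with at most two counters has a successful run, it has one of length bounded by a fixed polynomial in $|Z|$ \cite{ELT}.
\item[(V3)] It is decidable whether a VASS reaches only finitely many configurations \cite{KM}.
\end{itemize}
Hardness in (V1) persists for simple VASS. Indeed, one adds a fresh initial state, splits each transition into unit steps, and replaces each zero label by an increment followed by a decrement.

\subsection{Distributed Control with Instantaneous Communication}

Our assumptions are those of \cite{ZCGW}. The plant is $\G=\Sync(\G_1,\dots,\G_n)$, where the agents $\G_i$ are finite DES over pairwise disjoint alphabets $\Sigma_i$ with union $\Sigma$. Agent $i$ has a finite local controller $\LOC_i$, which imports a set $\Sigma_{com,i}\subseteq\Sigma-\Sigma_i$ of events. As in \cite[Remark~1]{ZCGW}, \emph{each imported event is defined at every state of $\LOC_i$}. Put $\Gamma_i=\Sigma_i\cup\Sigma_{com,i}$ and
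\[
\SUP_i=\Sync(\G_i,\LOC_i)=(Y_i,\Gamma_i,\delta_i,y_{i0},Y_{im}).
\]
The monolithic supervisor is a nonempty, finite, trim DES $\SUP=(X,\Sigma,\xi,x_0,X_m)$ with
\begin{equation}\label{eq:equiv}
L(\SUP)=\big\Vert_{i}\, L(\SUP_i),\qquad L_m(\SUP)=\big\Vert_{i}\, L_m(\SUP_i).
\end{equation}
For $w\in L(\SUP)$, the \emph{delay-free state} of agent $i$ after $w$ is the state that $\SUP_i$ reaches on the projection of $w$ to $\Gamma_i^*$. We call $\SUP$ \emph{nonmarking} if
\begin{equation}\label{eq:nm}
L_m(\SUP)=L(\SUP)\cap L_m(\G).
\end{equation}
This is the usual $L_m(\G)$-closedness condition \cite{RW}. We assume it only where stated.

\section{Distributed Control with Channels of Arbitrary Capacity}\label{sec:main}

A \emph{channel} is a pair $c=(r,i)$ with $r\in\Sigma_{com,i}$; agent $i$ is its \emph{receiver}. Fix a set $C$ of channels, and let $C_i$ consist of those with receiver $i$. Imports not listed in $C$ are instantaneous. A \emph{system} consists of the $\G_i$, the $\LOC_i$, $\SUP$ and $C$. Complexity is measured in the total size of these data, which includes $\SUP$.

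A \emph{capacity vector} is an element $\kappa\in\NN_\infty^C$. Channel $c=(r,i)$ is \emph{active} if $\kappa(c)>0$. In that case $r$ is replaced in $\SUP_i$ by a new \emph{signal event} $r'_i$, which represents delivery. We also introduce a DES $\CH(c)$ with states $\{j\in\NN: j\le\kappa(c)\}$, in which $r$ adds one and $r'_i$ subtracts one. Its initial state, and only marker state, is $0$. Capacity $1$ gives the 2-state channel of \cite{ZCGW}. An inactive channel is left instantaneous, and we regard it as always empty.

The \emph{channeled behavior} $\SUP^\kappa$ is the synchronous product of the relabeled $\SUP_i$ and the active channels. Its states are tuples $(y_1,\dots,y_n;m)$, where $m\in\NN^C$ lists the channel contents. A state is \emph{quiet} if $m=0$. Since imported events are never refused, we have the following facts.
\begin{itemize}
\item[(C1)] A signal event is defined exactly when its channel is nonempty. Hence signal events alone lead from any state to a quiet state.
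\item[(C2)] An event $\sigma\in\Sigma_i$ is defined exactly when $\delta_i(y_i,\sigma)!$ and no active channel $(\sigma,j)$ is full.
\item[(C3)] A state is marked exactly when it is quiet and $y_i\in Y_{im}$ for every $i$.
\end{itemize}

\subsection{A Local Test for Delay-robustness}

Let $P$ be the natural projection that erases signal events. For $\kappa\in\{0,1\}^C$ the following is the property defined in \cite{ZCGW}.

\begin{definition}\label{def:robust}
$\SUP$ is \emph{delay-robust} for $\kappa$ if
\begin{gather}
PL(\SUP^\kappa)=L(\SUP),\label{eq:r1}\\
PL_m(\SUP^\kappa)=L_m(\SUP),\label{eq:r2}
\end{gather}
and the observer property holds: for all $s\in L(\SUP^\kappa)$ and $w\in\Sigma^*$,
\begin{equation}\label{eq:r3}
(Ps)w\in L_m(\SUP)\ \Rightarrow\ (\exists v)\ Pv=w\ \ \&\ \ sv\in L_m(\SUP^\kappa).
\end{equation}
We then call $\kappa$ \emph{robust}, and otherwise \emph{critical}. The set $D$ of robust vectors is the \emph{robust region}.
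\end{definition}

By \eqref{eq:equiv} we always have $0\in D$. The next example shows that a successful test at capacity one does not certify larger buffers.

\begin{example}\label{ex:batch}
Agent 2 executes $r$ exactly $b\ge2$ times, then executes $d$ and stops. Agent 1 is to execute its event $g$ only after $d$. Its controller is $0\xrightarrow{r}1\xrightarrow{d}2$, with all other imports selflooped and with $g$ selflooped at state $2$ only. All states are marked, and $C=\{(r,1)\}$.

If $\kappa<b$, some $r$ is received before $d$ occurs. The controller is then at state $2$ exactly when $d$ has occurred, and $\kappa$ is robust. If $\kappa\ge b$, event $d$ may overtake every $r$. After that $g$ is never enabled, contrary to \eqref{eq:r3}. Thus $D=\{0,\dots,b-1\}$.
\end{example}

Our test examines one agent at a time, with $\SUP$ standing in for all the others.

\begin{definition}\label{def:test}
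The DES $\TEST_i^\kappa$ has states $(x,y,m)$, where $x\in X$, $y\in Y_i$, $m\in\NN^{C_i}$ and $m\le\kappa|_{C_i}$. Its initial state is $(x_0,y_{i0},0)$. An event $\sigma\in\Sigma$ requires $\xi(x,\sigma)!$ and replaces $x$ by $\xi(x,\sigma)$. In addition:
\begin{itemize}
\item if $c=(\sigma,i)$ is an active channel, it requires $m(c)<\kappa(c)$ and increments $m(c)$;
\item otherwise, if $\sigma\in\Gamma_i$, it requires $\delta_i(y,\sigma)!$ and replaces $y$ by $\delta_i(y,\sigma)$.
\end{itemize}
A signal event $r'_i$ requires $m(r,i)>0$, decrements $m(r,i)$, and replaces $y$ by $\delta_i(y,r)$. A state $(x,y,m)$ is a \emph{fault} if one of the following holds:
\begin{itemize}
\item[(F1)] some $\sigma\in\Sigma_i$ is defined at $y$ but not at $x$;
\item[(F2)] $m=0$, and some $\sigma\in\Sigma_i$ is defined at $x$ but not at $y$;
\item[(F3)] $m=0$, $x\in X_m$ and $y\notin Y_{im}$.
\end{itemize}
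\end{definition}

Thus an agent must never be too permissive, and it may be too restrictive only while a message is on its way to it. Note that $\TEST_i^\kappa$ depends on $\kappa$ only through $\kappa|_{C_i}$.

\begin{theorem}\label{thm:local}
A vector $\kappa\in\NN_\infty^C$ is robust if and only if no $\TEST_i^\kappa$ has a reachable fault and
\begin{equation}\label{eq:M}
PL_m(\SUP^\kappa)\cap L(\SUP)\subseteq L_m(\SUP).
\end{equation}
If $\SUP$ is nonmarking, then \eqref{eq:M} holds for every $\kappa$.
\end{theorem}

The proof rests on two lemmas relating $\SUP^\kappa$ to the $\TEST_i^\kappa$. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[restriction]\label{lem:restrict}
Let $s\in L(\SUP^\kappa)$ lead to $(y_1,\dots,y_n;m)$, and suppose $Ps\in L(\SUP)$. Then for every $i$ the state $(\xi(x_0,Ps),y_i,m|_{C_i})$ is reachable in $\TEST_i^\kappa$.
\end{lemma}

\begin{lemma}[lifting]\label{lem:lift}
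Let $(x,y,m)$ be reachable in $\TEST_i^\kappa$. Then there is $s\in L(\SUP^\kappa)$ with $\xi(x_0,Ps)=x$ after which agent $i$ is at $y$, the channels in $C_i$ hold $m$, all other channels are empty, and every agent $j\ne i$ is in its delay-free state after $Ps$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
(If) We first show, by induction on $s\in L(\SUP^\kappa)$, that $Ps\in L(\SUP)$. Appending a signal event does not change $Ps$. Suppose $s\sigma\in L(\SUP^\kappa)$ with $\sigma\in\Sigma_i$ and $Ps\in L(\SUP)$. By (C2), $\sigma$ is defined at the current state of agent $i$. By Lemma~\ref{lem:restrict} and the absence of (F1), it is defined at $\xi(x_0,Ps)$. This proves $\subseteq$ in \eqref{eq:r1}, and \eqref{eq:M} then gives $\subseteq$ in \eqref{eq:r2}.

For \eqref{eq:r3}, let $s\in L(\SUP^\kappa)$ and $(Ps)w\in L_m(\SUP)$; we use induction on $|w|$. By (C1), extend $s$ by signal events to reach a quiet state $(y_1,\dots,y_n;0)$. Put $x=\xi(x_0,Ps)$. By Lemma~\ref{lem:restrict} each $(x,y_i,0)$ is reachable in $\TEST_i^\kappa$, so it is not a fault. If $w$ is empty, then $x\in X_m$. The absence of (F3) makes every $y_i$ marked, and (C3) applies. If $w=\sigma w'$ with $\sigma\in\Sigma_i$, the absence of (F2) gives $\delta_i(y_i,\sigma)!$. By (C2) we may append $\sigma$, and the induction hypothesis applies to $w'$.

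Taking $s$ empty in \eqref{eq:r3} gives $\supseteq$ in \eqref{eq:r2}. Since $\SUP$ is trim, passing to prefixes gives $\supseteq$ in \eqref{eq:r1}.

(Only if) Condition \eqref{eq:M} follows from \eqref{eq:r2}. Let $(x,y,m)$ be reachable in $\TEST_i^\kappa$, and take $s$ from Lemma~\ref{lem:lift}.

Suppose $\sigma\in\Sigma_i$ is defined at $y$. Every channel carrying $\sigma$ has a receiver other than $i$, so it is empty after $s$. By (C2), $s\sigma\in L(\SUP^\kappa)$, and \eqref{eq:r1} gives $\xi(x,\sigma)!$. This excludes (F1).

Now let $m=0$, so that $s$ ends in a quiet state, where no signal event is defined. Suppose $\sigma\in\Sigma_i$ is defined at $x$. As $\SUP$ is trim, $(Ps)\sigma w\in L_m(\SUP)$ for some $w$. The string $v$ that \eqref{eq:r3} supplies for $\sigma w$ must begin with $\sigma$, so $\delta_i(y,\sigma)!$. This excludes (F2). If $x\in X_m$, apply \eqref{eq:r3} with $w$ empty. Then $v$ is empty, so $s$ is marked and $y\in Y_{im}$. This excludes (F3).

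Finally, $\G_i$ is driven only by events of $\Sigma_i$, which $P$ preserves. Hence $PL_m(\SUP^\kappa)\subseteq L_m(\G)$, and \eqref{eq:nm} implies \eqref{eq:M}.
\end{proof}

Let $D_i\subseteq\NN_\infty^{C_i}$ be the set of vectors whose extension by zeros is robust. These are the capacities that agent $i$ tolerates when all other agents are informed instantaneously.

\begin{corollary}\label{cor:product}
If $\SUP$ is nonmarking, then $D=D_1\times\dots\times D_n$, and robustness of a finite $\kappa$ can be decided in
\begin{equation}\label{eq:cost}
O\Big(|\Sigma|\,|X|\sum_{i=1}^n|Y_i|\prod_{c\in C_i}(\kappa(c)+1)\Big)
\end{equation}
steps.
\end{corollary}

\begin{proof}
Since $0$ is robust, no $\TEST_j^0$ has a reachable fault. By Theorem~\ref{thm:local}, therefore, $\kappa|_{C_i}\in D_i$ exactly when $\TEST_i^\kappa$ has no reachable fault. Applying the theorem to $\kappa$ gives the product formula. Each state of $\TEST_i^\kappa$ has at most $2|\Sigma|$ outgoing transitions, so graph search gives \eqref{eq:cost}.
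\end{proof}

With unit capacities and at most $k$ channels per receiver, \eqref{eq:cost} is $O(2^k|\Sigma||X|\sum_i|Y_i|)$, whatever the total number of channels. By comparison, the test of \cite{ZCGW} builds a DES with up to $2^{|C|}\prod_i|Y_i|$ states and then computes its supremal quasi-congruence. Example~3 of \cite{ZCGW} exhibits two channels that are robust separately but not together. They have the same receiver, and for nonmarking supervisors Corollary~\ref{cor:product} shows that this is unavoidable.

\begin{remark}
For a marking supervisor the same searches give a sufficient condition for \eqref{eq:M}. Let $X_i$ be the set of $x$ such that some $(x,y,0)$ with $y\in Y_{im}$ is reachable in $\TEST_i^\kappa$. By (C3) and Lemma~\ref{lem:restrict}, $\bigcap_iX_i\subseteq X_m$ implies \eqref{eq:M}.
\end{remark}

\subsection{Delay-robustness for All Capacities}

We now pass from one capacity vector to all of them. Call $h\in\NN$ a \emph{cutoff} if every $\kappa$ is robust exactly when $\kappa\wedge h$ is robust. Any integer above a cutoff is again a cutoff.

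\begin{theorem}\label{thm:region}
For every system the following hold.
\begin{itemize}
\item[(a)] $D$ is downward closed, and $\kappa\in D$ whenever all finite vectors below $\kappa$ lie in $D$.
\item[(b)] Robustness is decidable for every $\kappa\in\NN_\infty^C$.
\item[(c)] A cutoff exists and can be computed. Hence $D$ is the downward closure of a finite, computable set of vectors in $\NN_\infty^C$.
\item[(d)] If $\SUP$ is nonmarking and $|C_i|\le2$ for all $i$, then there is a cutoff polynomial in the size of the system, and the maximal elements of every $D_i$ are computable in polynomial time.
\end{itemize}
\end{theorem}

Part (a) extends \cite[Theorem~2]{ZCGW}. The passage from (b) to (c) is an instance of the method of Valk and Jantzen \cite{VJ}. We give a direct argument, in the style of Rackoff \cite{Rackoff}, because it also yields (d).

\begin{proof}
Call a path to a fault in some $\TEST_i^\kappa$, or a string of $L_m(\SUP^\kappa)$ whose projection violates \eqref{eq:M}, a \emph{witness} for $\kappa$. By Theorem~\ref{thm:local}, $\kappa$ is critical exactly when it has a witness.

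(a) Let $\kappa\le\lambda$, and take a witness for $\kappa$. After each event $r$, insert the signal event of every channel of the DES in question that carries $r$ and is active for $\lambda$ but not for $\kappa$. The new string is executable under $\lambda$, with the same projection and final state. So $\lambda$ is critical. Furthermore, a witness of length at most $\ell$, where $\ell\ge1$, never puts more than $\ell$ messages in a channel. It remains a witness when the infinite capacities are replaced by $\ell$.

(b) Store the contents of the finite channels in the control state. Then $\TEST_i^\kappa$ is a VASS with one counter for each infinite channel in $C_i$. Add a state $z_f$, entered with zero effect from every control state that satisfies (F2) or (F3) when the counters are zero. Add also a draining state, entered from every control state that satisfies (F1); it decrements counters at will and leads to $z_f$. The resulting VASS has a successful run exactly when a fault is reachable.

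In the same way $\Sync(\SUP,\SUP^\kappa)$ is a VASS. Condition \eqref{eq:M} fails exactly when it reaches a state with $x\notin X_m$, every $y_i$ marked, and every channel empty. All these questions are decidable by (V1).

(c) For critical $\lambda$, let $\ell(\lambda)$ be the least positive integer that can replace the infinite entries of $\lambda$ and leave it critical. It exists by (a) and is computable by (b). Let $k=|C|$, $h_0=0$, and
\[
h_{j+1}=\max\Big(\{h_j\}\cup\big\{\ell(\lambda):\lambda\in\{0,\dots,h_j,\infty\}^C\text{ is critical}\big\}\Big).
\]
We claim that $h=h_k$ is a cutoff. If $\kappa$ is robust, then so is $\kappa\wedge h$, by (a). Let $\kappa$ be critical, and put $J_j=\{c:\kappa(c)\le h_j\}$. If $J_k=C$, then $\kappa\wedge h=\kappa$. Otherwise $J_0\subseteq\dots\subseteq J_k$ are $k+1$ proper subsets of $C$, so $J_j=J_{j+1}$ for some $j<k$.

Let $\lambda$ agree with $\kappa$ on $J_j$ and be infinite elsewhere. It is critical by (a), and $\ell(\lambda)\le h_{j+1}$. Replacing its infinite entries by $\ell(\lambda)$ gives a critical vector $\lambda'$. On $J_j$ we have $\lambda'(c)=\kappa(c)\le h$. Outside $J_j=J_{j+1}$ we have $\lambda'(c)\le h_{j+1}\le\min(\kappa(c),h)$. Thus $\lambda'\le\kappa\wedge h$, and $\kappa\wedge h$ is critical, as claimed.

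To describe $D$, take the maximal elements of $D\cap\{0,\dots,h\}^C$ and replace each entry equal to $h$ by $\infty$.

(d) By Corollary~\ref{cor:product} we may apply the argument of (c) to each $D_i$ separately, with $k\le2$. For $\lambda\in\{0,\dots,h_j,\infty\}^{C_i}$, the VASS built in (b) has at most two counters and at most $|X||Y_i|(h_j+1)^2+2$ states. By (V2) and the proof of (a), $h_{j+1}$ is bounded by a polynomial in this number. After two rounds we obtain a polynomial bound $H$, valid for every $i$, which is a cutoff. It remains to run the test of Corollary~\ref{cor:product} on at most $(H+1)^2$ vectors per agent.
\end{proof}

\subsection{Capacities that Block No Uncontrollable Event}

Theorem~\ref{thm:region}(a) favors small buffers, but a small buffer may obstruct an event that the plant cannot postpone. Adapting \cite[Sect.~III-C]{ZCGW}, we say that an uncontrollable event $r\in\Sigma_j$ is \emph{blocked} by an active channel $(r,i)$ if $\SUP^\kappa$ reaches a state where $\delta_j(y_j,r)!$ and that channel is full. Call $\kappa$ \emph{adequate} if its entries are finite and positive, it is robust, and no uncontrollable event is blocked.

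Let $\kappa^*$ equal $1$ on the channels of controllable events and $\infty$ on the others. If every $\TEST_i^{\kappa^*}$ has finitely many reachable states, let $\kappa^\circ(c)$ be the largest content of $c$ in these states, or $1$ if that content is $0$.

\begin{proposition}\label{pro:adequate}
An adequate vector exists if and only if every $\TEST_i^{\kappa^*}$ has finitely many reachable states and $\kappa^\circ$ is robust. This condition is decidable. When it holds, $\kappa^\circ$ is the least adequate vector.
\end{proposition}

\begin{proof}
Let $\kappa$ be robust and positive. Then an uncontrollable $r$ is blocked by $c=(r,i)$ exactly when
\begin{equation}\label{eq:block}
\TEST_i^\kappa\text{ reaches some }(x,y,m)\text{ with }m(c)=\kappa(c)\text{ and }\xi(x,r)!.
\end{equation}
Indeed, blocking implies \eqref{eq:block} by Lemma~\ref{lem:restrict} and the absence of (F1) for the agent owning $r$. The converse follows from Lemma~\ref{lem:lift} and \eqref{eq:equiv}, since that agent is then in its delay-free state.

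Suppose $\kappa$ is adequate. By induction on length, every path of $\TEST_i^{\kappa^*}$ is a path of $\TEST_i^\kappa$. For only a capacity requirement could fail; but under $\kappa^*$ a controllable event enters only an empty channel, and failure for an uncontrollable event would give \eqref{eq:block}. Hence the reachable sets are finite and $\kappa^\circ\le\kappa$. By Theorem~\ref{thm:region}(a), $\kappa^\circ$ is robust.

Conversely, suppose $\kappa^\circ$ is defined and robust. Since $1\le\kappa^\circ\le\kappa^*$, every path of $\TEST_i^{\kappa^\circ}$ is a path of $\TEST_i^{\kappa^*}$. If \eqref{eq:block} held for $\kappa^\circ$, then $\TEST_i^{\kappa^*}$ would reach the content $\kappa^\circ(c)+1$, which is impossible. So $\kappa^\circ$ is adequate. Decidability follows from (V3) and Theorem~\ref{thm:region}(b).
\end{proof}

\subsection{Sharpness of the Results}

The proof of Theorem~\ref{thm:region} reduces robustness to questions about VASS. The next proposition, proved in Appendix~\ref{app:sim}, reverses this reduction for all capacity vectors at once.

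\begin{proposition}\label{pro:sim}
From a simple VASS $V$ with $k$ counters one can construct in polynomial time two systems $\mathcal A(V)$ and $\mathcal B(V)$, each with $k$ channels. In either system, $\kappa\in\NN_\infty^k$ is critical if and only if $V$ has a $\kappa$-bounded successful run. Moreover:
\begin{itemize}
\item[(a)] $\mathcal A(V)$ is nonmarking and has two agents, and all channels enter agent 1. Its controller $\LOC_1$ has the fewest states possible for the given plant and supervisor, and each transition of $\LOC_1$ is used in delay-free operation.
\item[(b)] In $\mathcal B(V)$ at most one channel enters each agent.
\end{itemize}
\end{proposition}

By Theorem~\ref{thm:region}(a), a robust region is determined by its finite part $D\cap\NN^C$. We can now say exactly which finite parts occur.

\begin{theorem}\label{thm:shape}
Let $C$ be a nonempty finite set and $E\subseteq\NN^C$.
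\begin{itemize}
\item[(a)] Fix a partition of $C$ into blocks $C_1,\dots,C_p$. There is a nonmarking system, with its channels grouped by receiver into these blocks, such that $D\cap\NN^C=E$ if and only if $E=E_1\times\dots\times E_p$ for nonempty downward closed sets $E_i\subseteq\NN^{C_i}$.
\item[(b)] If marking supervisors are allowed, then $E$ occurs if and only if it is nonempty and downward closed. One channel per receiver suffices.
\end{itemize}
\end{theorem}

\begin{proof}
Necessity follows from $0\in D$, Corollary~\ref{cor:product} and Theorem~\ref{thm:region}(a).

Let $E$ be nonempty and downward closed. By Dickson's lemma its complement has finitely many minimal elements, and none is zero. For each such element $u$, give $V$ a separate path from $z_0$ to $z_f$ that raises the counters to $u$ and then lowers them to zero. For finite $\kappa$, this VASS has a $\kappa$-bounded successful run exactly when $\kappa\notin E$. So $\mathcal B(V)$ proves (b), and $\mathcal A(V)$ proves (a) for $p=1$.

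For general $p$, place the systems for $E_1,\dots,E_p$ side by side on disjoint alphabets. All their states are marked (see Appendix~\ref{app:sim}), and no component affects which events are defined in another. An agent therefore has a reachable fault in the combined system exactly when it has one in its own component, and Theorem~\ref{thm:local} applies.
\end{proof}

Part (b) shows that the nonmarking hypothesis cannot be dropped from the product formula. We turn to complexity.

\begin{theorem}\label{thm:hard}
Consider the problem of deciding whether $\kappa$ is robust, with finite entries written in binary.
\begin{itemize}
\item[(a)] For finite $\kappa$ it is PSPACE-complete, even if every capacity is $1$.
\item[(b)] For arbitrary $\kappa$ it is Ackermann-complete, even if every capacity is $\infty$. The least cutoff has no primitive recursive bound in the size of the system.
\item[(c)] Fix an integer $b\ge1$ and $0<\varepsilon<1$. Under the strong exponential time hypothesis \cite{IP}, no algorithm solves the problem for systems of size $S$ with $k$ channels of capacity $b$ in time $(b+1-\varepsilon)^kS^{O(1)}$.
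\end{itemize}
Each lower bound holds for nonmarking systems with two agents. Each also holds for systems with at most one channel per receiver, if marking supervisors are allowed.
\end{theorem}

The only consequence of the hypothesis used in (c) is that there is no $\theta<2$ for which satisfiability of CNF formulas with $\nu$ variables is decidable in time $\theta^\nu$ times a polynomial. Part (c) thus says that the base $\kappa(c)+1$ in \eqref{eq:cost} is optimal under that hypothesis.

\begin{proof}
By Proposition~\ref{pro:sim}, it suffices to prove the lower bounds for the existence of $\kappa$-bounded successful runs of simple VASS. Suppose a counter is bounded by $b\ge1$, and let $0\le a\le b$. The sequence of $a$ decrements, $b$ increments and $b-a$ decrements is executable exactly when the counter holds $a$, and it restores that value. We call it a \emph{test for $a$}.

(a) States of $\TEST_i^\kappa$ and of $\Sync(\SUP,\SUP^\kappa)$ have descriptions of polynomial length. A witness can be guessed step by step, so the problem is in PSPACE by Savitch's theorem.

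For hardness we use the familiar simulation of a bounded tape by a net (cf.\ \cite{JLL}). It is PSPACE-hard to decide whether a given Turing machine accepts a given input within $k$ binary cells, with $k$ in unary. Store each cell in a counter bounded by $1$, and keep the machine state and head position in the control. The VASS first loads the input. It simulates a move by testing the scanned counter and, if the cell changes, incrementing or decrementing it. Acceptance leads to $z_f$, which has a decrementing selfloop for every counter.

(b) The VASS in the proof of Theorem~\ref{thm:region}(b) have at most exponential size, so (V1) gives the upper bound. It also gives hardness. Suppose a primitive recursive function $f(S)$ bounded the least cutoff. Then the all-$\infty$ vector could be decided by testing the constant vector $f(S)$. This takes primitive recursive time, contrary to (V1).

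(c) Choose $g$ so large that $p=\lfloor g\log_2(b+1)\rfloor$ satisfies $(b+1-\varepsilon)^g<2^p$. This is possible because $2^p>(b+1)^g/2$. Fix an injective code from $\{0,1\}^p$ to $\{0,\dots,b\}^g$. Given a CNF formula with $\nu$ variables and at least one clause, split the variables into blocks of at most $p$, and give each block $g$ counters. Thus $k=g\lceil\nu/p\rceil$.

The VASS has incrementing selfloops at $z_0$, decrementing selfloops at $z_f$, and between them one stage per clause. To cross a stage, it chooses a block and an assignment to that block which satisfies a literal of the clause, and tests that the block's counters hold the code of this assignment. Tests preserve the counters. Hence a successful run bounded by $b$ exists exactly when the formula is satisfiable. The VASS has polynomial size, and $(b+1-\varepsilon)^k=O(\theta^\nu)$ with $\theta=(b+1-\varepsilon)^{g/p}<2$.
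\end{proof}

\section{Example -- TRANSFER LINE}\label{sec:ex}

\subsection{Plant and Local Controllers}

Machines $\mathbf M_1,\dots,\mathbf M_n$ are arranged in a line, with a buffer of $K\ge1$ slots between neighbors. Machine $\mathbf M_i$ goes from idle to busy by the controllable event $a_i$, and returns by the uncontrollable event $f_i$. Its idle state is initial and marked. The content $z_i$ of buffer $i$ starts at zero, rises on $f_i$ and falls on $a_{i+1}$. The supervisor permits $a_i$ exactly when $\mathbf M_i$ is idle, $z_{i-1}>0$ and $z_i<K$. Here and below, terms that refer to nonexistent buffers are omitted. A state is marked when all machines are idle, so the supervisor is nonmarking and trim.

Controller $\LOC_i$ keeps estimates $p,q\in\{0,\dots,K\}$ of $z_{i-1}$ and $z_i$, and all its states are marked. It raises $p$ on $f_{i-1}$ and lowers it on $a_i$; it raises $q$ on $f_i$ and lowers it on $a_{i+1}$. It enables $a_i$ exactly when $p>0$ and $q<K$. Any other update that would leave the range is a selfloop. We provide a channel for each of the $2(n-1)$ imports.

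\subsection{Application of the Tests}

\begin{case} -- Arbitrary capacities

Inspection of the transitions shows that every reachable state of $\TEST_i^\kappa$ satisfies
\[
p=z_{i-1}-m(f_{i-1},i),\qquad q=z_i+m(a_{i+1},i),
\]
and also $q<K$ whenever $\mathbf M_i$ is busy. Thus $p>0$ implies $z_{i-1}>0$, and $q<K$ implies $z_i<K$, which excludes (F1). When $m=0$ the estimates are exact, which excludes (F2). Fault (F3) is impossible, since $\mathbf M_i$ is idle at every marker state of the supervisor. By Theorem~\ref{thm:local} every capacity vector is robust, for all $n$ and $K$.
\end{case}

\begin{case} -- Least adequate capacities

In $\TEST_i^{\kappa^*}$ we have $m(f_{i-1},i)\le z_{i-1}\le K$. The value $K$ is attained when the upstream machines complete $K$ parts before any report reaches agent $i$. By Proposition~\ref{pro:adequate}, the least adequate vector assigns $K$ to each channel $(f_{i-1},i)$ and $1$ to each channel $(a_{i+1},i)$. In particular, for $n,K\ge2$, channels of capacity one block an uncontrollable event.
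\end{case}

\section{Conclusions and Future Work}\label{sec:concl}

We have extended the test of \cite{ZCGW} to single-event channels of any capacity, and shown that the whole robust region is computable. For nonmarking supervisors the region is a product over the receiving agents, each of which can be verified alone. We have also identified the regions that occur, and settled the complexity of the problem for finite and for infinite capacities.

Three limitations suggest further work. Our test still uses the monolithic supervisor, which may be exponentially larger than the local models. Our lower bounds use some instantaneous imports, and concern controllers satisfying \eqref{eq:equiv} rather than the output of a particular localization algorithm. Finally, the controllers are taken as given; choosing a localization so as to enlarge its robust region is not addressed here.

\appendices

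\section{Proofs of Lemmas~\ref{lem:restrict} and~\ref{lem:lift}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:restrict}]
We use induction on $|s|$; the hypothesis $Ps\in L(\SUP)$ passes to prefixes. The empty string gives the initial state of $\TEST_i^\kappa$. Consider the last event of a nonempty $s$.

A signal event with receiver $j\ne i$ leaves the triple in the statement unchanged. A signal event with receiver $i$ has the same requirement and the same effect in both DES. For an event $\sigma\in\Sigma$, the requirement on $\xi$ holds because $Ps\in L(\SUP)$. The remaining requirement in Definition~\ref{def:test}, if there is one, is also imposed by $\SUP^\kappa$, and the effect on $y_i$ and $m|_{C_i}$ is the same.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
We use induction on a path of $\TEST_i^\kappa$, starting with the empty string. Suppose $s$ has the stated properties for $(x,y,m)$. If the next event is a signal event, append it to $s$; this is possible by (C1).

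Otherwise the next event is some $\sigma\in\Sigma_j$, and $(Ps)\sigma\in L(\SUP)$. If $j=i$, then $\delta_i(y,\sigma)!$ by Definition~\ref{def:test}. If $j\ne i$, agent $j$ is in its delay-free state, where $\sigma$ is defined by \eqref{eq:equiv}. The channel $(\sigma,i)$, if active, is not full by Definition~\ref{def:test}, and all other channels carrying $\sigma$ are empty. By (C2) we may append $\sigma$.

Now append $\sigma'_l$ for every active channel $(\sigma,l)$ with $l\ne i$. The channels outside $C_i$ are again empty. Every agent $l\ne i$ with $\sigma\in\Gamma_l$ has read $\sigma$ exactly once, so it is again in its delay-free state. Agent $i$ and its channels have changed as in $\TEST_i^\kappa$.
\end{proof}

\section{Proof of Proposition~\ref{pro:sim}}\label{app:sim}

Both systems are built from a sender and one or more monitors.

The sender $\SEND$ contains the states $Z$ of $V$ and starts at $z_0$. For each transition $t$ of $V$ from $z$ to $z'$, it has a path from $z$ to $z'$ through fresh states. The path is labeled $t.r_c$ if $t$ increments counter $c$, and $t.\alpha_c.\beta_c$ if $t$ decrements it. The event $t$ is private, and makes $\SEND$ deterministic. Unreachable states are discarded throughout.

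For $J\subseteq\{1,\dots,k\}$, the monitor $\MON(J)$ imports $\alpha_c,r_c,\beta_c$ for $c\in J$. It has initial state $0$, a state $\bot$, and for each $c\in J$ a cycle
\[
0\xrightarrow{\ \alpha_c\ }(c,1)\xrightarrow{\ r_c\ }(c,2)\xrightarrow{\ \beta_c\ }0 .
\]
In all other cases these events lead to $\bot$. So the monitor is at $0$ exactly when it has read a word in $\{\alpha_cr_c\beta_c:c\in J\}^*$.

\begin{lemma}\label{lem:monitor}
Let $\SEND$ be observed by monitors whose sets $J$ partition $\{1,\dots,k\}$. Let $r_c$ pass through a channel of capacity $\kappa(c)$, and let $\alpha_c,\beta_c$ be instantaneous. A quiet state with $\SEND$ at $z_f$ and every monitor at $0$ is reachable if and only if $V$ has a $\kappa$-bounded successful run. No such state is reachable when $\kappa=0$.
\end{lemma}

\begin{proof}
Given such a run, let $\SEND$ follow it. Deliver one $r_c$ between each $\alpha_c$ and the next $\beta_c$, and make no other deliveries. The channel contents then follow the counters, so each step is possible and the required state is reached.

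Conversely, suppose that state is reached. As the monitors end at $0$, exactly one $r_c$ was read between each $\alpha_c$ and the next $\beta_c$, and none at any other time. The sender never emits $r_c$ in such an interval. So if $\kappa(c)=0$, neither $r_c$ nor $\alpha_c$ occurred. It follows that, whenever $\SEND$ is in $Z$, each channel $c$ holds the number of increments minus the number of decrements of $c$ so far. This number lies between $0$ and $\kappa(c)$, and is finally $0$. The sender has therefore followed a $\kappa$-bounded successful run.

A successful run of a simple VASS is nonempty and begins with an increment, so it is not $0$-bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:sim}]
In both systems the channels are those carrying $r_1,\dots,r_k$. The sending agent has a one-state marked controller that imports nothing and disables nothing. The events of that agent are thus defined in $\SUP$ exactly when they are defined locally, and it has no fault (F1) or (F2).

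\emph{(a) Construction of $\mathcal A(V)$.} Agent $\G_1$ has one state, with a controllable selfloop $g$. To obtain $\LOC_1$, add a state $F$ to $\MON(\{1,\dots,k\})$, and call the resulting state set $Y$. The events $\alpha_c,r_c,\beta_c$ lead from $F$ to $\bot$. Event $g$ is selflooped at every state except $F$. For each $y\in Y$ there are two more instantaneous imports:
\begin{itemize}
\item $u_y$ leads from every state to $y$;
\item $v_y$ leads from $y$ to $F$, and from every other state to $\bot$.
\end{itemize}
Agent $\G_2$ is $\SEND$ with three more states $z_s,z_t,z_e$, of which $z_s$ is the new initial state. Its \emph{main branch} goes from $z_s$ to $z_0$ by a private event, and from $z_f$ to $z_e$ by $v_0$. Its \emph{side branch} goes from $z_s$ to $z_t$ by any $u_y$, and from $z_t$ to $z_e$ by any event that $\LOC_1$ imports.

All states are marked, and $\SUP$ is the reachable part of $\Sync(\G_1,\LOC_1,\G_2)$. It is trim, nonmarking and of polynomial size, and it disables only the controllable event $g$.

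\emph{Faults of $\mathcal A(V)$.} Fault (F3) cannot occur for either agent. For a state $(x,y,m)$ of $\TEST_1^\kappa$, let $\hat y$ be the $\LOC_1$-component of $x$. Then (F1) means $\hat y=F\ne y$, and (F2) means $m=0$ and $y=F\ne\hat y$.

At $z_s$ and on the side branch we have $y=\hat y$, except while a single $r_c$ is in transit. In that case $m\ne0$, and $\hat y\ne F$ because no $r_c$-transition enters $F$. So no fault occurs there.

On the main branch $\hat y\ne F$, by Lemma~\ref{lem:monitor} with $\kappa=0$. The controller enters $F$ only if $v_0$ occurs while it is at $0$, and any later delivery moves it permanently to $\bot$. Hence $y=F$ and $m=0$ are reachable together exactly when the state described in Lemma~\ref{lem:monitor} is reachable. Theorem~\ref{thm:local} now gives the required equivalence.

\emph{Minimality of $\LOC_1$.} The transition on $\sigma$ at $y$ is used by the string $u_y\sigma\in L(\SUP)$. For $y\ne y'$ we have $u_yv_yg\notin L(\SUP)$ but $u_{y'}v_yg\in L(\SUP)$. Only the controller of agent 1 can disable $g$. Any such controller satisfying \eqref{eq:equiv} is therefore in different states after $u_y$ and $u_{y'}$, and has at least $|Y|$ states.

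\emph{(b) Construction of $\mathcal B(V)$.} The sending agent is $\SEND$ with a new state $z_e$, entered from every state of $Z$ by a new event $e$. Its marker states are $z_f$ and $z_e$. For each $c$ there is a receiving agent with one marked state and a private selfloop that is never disabled. Its controller is $\MON(\{c\})$ with an additional absorbing state $\top$, entered from every state by the instantaneous import $e$. The marker states of this controller are $0$ and $\top$.

No event is ever disabled. By Lemma~\ref{lem:monitor} with $\kappa=0$, a delay-free string is marked exactly when it contains $e$. We may therefore take for $\SUP$ the sending agent, with the receivers' private events selflooped and with only $z_e$ marked. This DES is trim and of polynomial size.

\emph{Faults and marking in $\mathcal B(V)$.} Faults (F1) and (F2) cannot occur, since nothing is disabled. Nor can (F3), since after $e$ every agent stays in a marker state. Finally, \eqref{eq:M} fails exactly when $\SUP^\kappa$ marks a string without $e$, that is, exactly when the state described in Lemma~\ref{lem:monitor} is reachable. Theorem~\ref{thm:local} completes the proof.
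\end{proof}

\end{document}
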